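# The time needed for approximate controllability of linear degenerate parabolic problems with static bilinear control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a static control $\alpha\in L^\infty(-1,1)$ needs to steer the strongly degenerate Cauchy–Neumann problem
$$v_t-(a(x)v_x)_x=\alpha(x)v,\qquad a v_x|_{x=\pm1}=0,\qquad v(0,\cdot)=v_0$$
to within $L^2$-distance $\varepsilon$ of a nonnegative target $v_d$. Under the assumptions on $a$ that we keep here, Cannarsa and Floridia proved that some finite time suffices if $\langle v_0,v_d\rangle>0$. For unit vectors with $\langle v_0,v_d\rangle\ge\rho$, where $0<2\varepsilon\le\rho\le 1/2$, we show that the worst-case time is
$$\frac{\mathcal D^2}{2\varepsilon^2}\Big(\ln\frac1\rho+O(1)\Big),\qquad \mathcal D=\int_{-1}^1\frac{dx}{\sqrt{a}},$$
and that it is infinite if $\mathcal D=\infty$. The lower bound holds however large the control is. For a fixed initial state with one change of sign, we bound the time from below by a resistance integral of the target. Under further continuity and nondegeneracy assumptions, this integral gives the exact order of the time. The resistance bound can fail when $v_0$ changes sign three times.

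## 1. Introduction

### Motivation

In the climate models of Budyko [1] and Sellers [13], the zonally averaged temperature solves a parabolic equation on $(-1,1)$ with diffusion coefficient $1-x^2$. A static bilinear control is a single permanent change of the reaction coefficient. The state may change sign, since temperature is measured from a reference value.

Cannarsa and Floridia [3] proved that, for the linear problem, such a control brings $v_0$ close to any nonnegative target that has positive scalar product with $v_0$, provided one waits long enough. We determine how long the wait has to be.

### Problem formulation

We consider
$$
\begin{cases}
v_t-(a(x)v_x)_x=\alpha(x)v & \text{in } (0,T)\times(-1,1),\\
a(x)v_x(t,x)|_{x=\pm1}=0 & t\in(0,T),\\
v(0,x)=v_0(x) & x\in(-1,1),
\end{cases}\tag{1.1}
$$
under the assumptions of [3]:

1. $v_0\in L^2(-1,1)$ and $\alpha\in L^\infty(-1,1)$;
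2. $a\in C^1([-1,1])$, $a>0$ in $(-1,1)$, and $a(\pm1)=0$;
3. $\xi\in L^1(-1,1)$, where $\xi(x)=\int_0^x ds/a(s)$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(-1,1)$, and $\|\cdot\|_E$ for the norm of $L^2(E)$. The positive and negative parts of $v$ are $v^+$ and $v^-$.

**Definition 1.1.** A pair $v_0,v_d\in L^2(-1,1)$ is *admissible* if $v_d\ge0$ and $\langle v_0,v_d\rangle>0$. Its *control time* with accuracy $\varepsilon>0$ is
$$T_\varepsilon=T_\varepsilon(v_0,v_d)=\inf\{T>0:\ \|v(T,\cdot)-v_d\|\le\varepsilon\ \text{ for some }\alpha\in L^\infty(-1,1)\}.$$
The *worst-case time* is
$$\mathcal T(\varepsilon,\rho)=\sup\{T_\varepsilon(v_0,v_d):\ \|v_0\|=\|v_d\|=1,\ v_d\ge0,\ \langle v_0,v_d\rangle\ge\rho\}.$$

Adding a constant to $\alpha$ multiplies $v(T,\cdot)$ by an arbitrary positive factor, so the normalization loses no generality.

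### Main results

Let $\mathcal D=\int_{-1}^1a^{-1/2}dx\in(0,\infty]$.

**Theorem 1.2.** *There is an absolute constant $C\ge1$ such that, for $0<\rho\le1/2$ and $0<\varepsilon\le\rho/2$,*
$$\frac{\mathcal D^2}{2\varepsilon^2}\max\Big\{\ln\frac1\rho-C,\ \frac1C\Big\}\ \le\ \mathcal T(\varepsilon,\rho)\ \le\ \frac{\mathcal D^2}{2\varepsilon^2}\Big(\ln\frac1\rho+C\Big).$$
*Moreover, for each $\rho$ and each $r\in(0,1)$, one pair of smooth compactly supported states, independent of $\varepsilon$, satisfies the lower bound with $\mathcal D_r=\int_{-r}^ra^{-1/2}dx$ in place of $\mathcal D$.*

**Remark.** For the Budyko–Sellers coefficient, $\mathcal D=\pi$. The coefficient $a=(1-x^2)^2\ln^2\big(e/(1-x^2)\big)$ satisfies our assumptions and has $\mathcal D=\infty$. In that case every admissible pair has a finite control time, but $\mathcal T(\varepsilon,\rho)=\infty$.

Next we fix the pair. Suppose that, for some $x_0\in(-1,1)$,
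$$v_0\ge0\ \text{ on }(-1,x_0),\qquad v_0\le0\ \text{ on }(x_0,1).\tag{1.2}$$
The opposite order of signs is covered by reflection. Set
$$\Phi(x)=\int_x^1v_0v_d\,dy,\qquad J=\{x\in(-1,1):\Phi(x)<0\}.$$
The function $\Phi$ is nonincreasing up to $x_0$ and nondecreasing afterwards. So $J$ is either empty or an open interval containing $x_0$. For a compact interval $I\subset(-1,1)$, define the *resistance*
$$R_I(\varepsilon)=\inf\Big\{\int_I\frac{dx}{a\,u^2}:\ \|u-v_d\|_I\le\varepsilon\Big\}.$$
Throughout, intervals have positive length.

**Theorem 1.3.** *Let $(v_0,v_d)$ be admissible and satisfy (1.2).*

*(i) For every compact interval $I\subset J$ there is $c>0$ such that $T_\varepsilon\ge c\,R_I(\varepsilon)$ for all small $\varepsilon$.*

*(ii) Assume also that $a'(1)\neq0$, $v_0\ne0$ a.e., $v_d\in C([-1,1])$ and $v_d(1)>0$. Then $J=(\ell,1)$ for some $\ell>-1$. Assume that $v_d(\ell)>0$, and let $I\subset J$ be a compact interval whose interior contains all the zeros of $v_d$ in $J$. Then there are $c,C>0$ such that, for all small $\varepsilon$,*
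$$c\,R_I(\varepsilon)\le T_\varepsilon\le C\,R_I(\varepsilon).$$

The constants here may depend on $a,v_0,v_d$ and $I$. We write $\asymp$ for two-sided bounds of this kind.

**Corollary 1.4.** *Under the assumptions of Theorem 1.3(ii), the following hold as $\varepsilon\to0$.*

*(a) $T_\varepsilon$ stays bounded if and only if $1/v_d\in L^2(I)$.*

*(b) If $v_d$ vanishes on a subinterval of $J$, then $T_\varepsilon\asymp\varepsilon^{-2}$.*

*(c) Suppose that $v_d$ has zeros $z_1,\dots,z_n$ in $J$ and no others there, with $v_d(x)\asymp|x-z_i|^{p_i}$ near $z_i$. Let $p=\max p_i$. Then*
$$T_\varepsilon\asymp\begin{cases}1& p<1/2,\\ \ln(1/\varepsilon)& p=1/2,\\ \varepsilon^{-2(2p-1)/(2p+1)}& p>1/2.\end{cases}$$

**Example.** Let $a=1-x^2$, $v_d=x^2$ and $v_0=1-\kappa x$ with $\kappa>1$. Then $\Phi(0)=1/3-\kappa/4$. The control time is therefore bounded for $\kappa<4/3$, whereas $T_\varepsilon\asymp\varepsilon^{-6/5}$ for $\kappa>4/3$.

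Some restriction on the changes of sign is needed in Theorem 1.3(i).

**Proposition 1.5.** *There is an admissible pair of step functions, with $v_0$ changing sign three times, such that $\Phi<0$ on $I=[-1/4,1/4]$ and $R_I(\varepsilon)\ge c\varepsilon^{-2}$, but $T_\varepsilon\le C\varepsilon^{-1}$ for small $\varepsilon$.*

We do not settle whether Theorem 1.3(i) holds for two changes of sign. Nor do we treat the borderline case $v_d(\ell)=0$ in (ii).

### Mathematical motivation

Khapalov [11] steered the one-dimensional heat equation by making the target a ground state, and [3] extended this method to (1.1). For normalized data and a smooth positive target, it gives the time $\lambda_2^{-1}\ln\frac1{\rho\varepsilon}$, where $\lambda_2$ is the spectral gap of the chosen operator. A general target must first be approximated. The gap then depends on $\varepsilon$, and it is not estimated in [3].

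Later work uses piecewise static controls. Semilinear problems are treated in [6], and sign-changing targets in [4, 8]. Floridia [7, Theorem 1.4] proved that two static steps steer any nonzero nonnegative state close to any nonnegative target in any time.

One more step covers all admissible pairs. By the Trotter–Kato theorem, the control $-(s/t)\mathbf 1_{\{v_0<0\}}$ acting for a time $t$ brings $v_0$ close to $v_0^+$, if $s$ is large and then $t$ is small. So the waiting times above are caused by the requirement that the control be static. We know of no earlier lower bound for them in terms of the accuracy.

The difficulty is that $\alpha$ is arbitrary, so neither the spectrum nor the norm of the semigroup is under control. We combine two classical tools whose constants do not involve $\alpha$.

- Total positivity of one-dimensional heat kernels (Karlin and McGregor [10]) lets us bound the diagonal of the kernel by the square of the final state.
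- A form of Bogoliubov's inequality from statistical mechanics (see [5]) shows that little can cross a region where this diagonal is small.

For the upper bounds we correct the ground state of [3, 11] by a fixed point argument, which removes the factor $\ln(1/\varepsilon)$. Fixed point methods are customary in inverse problems with final data, see [9]. We also use convergence of quadratic forms in the spirit of [12].

## 2. Preliminaries

### Weighted Sobolev spaces and the spectrum

Let $H^1_a$ be the space of locally absolutely continuous $u\in L^2(-1,1)$ with $\sqrt a\,u_x\in L^2(-1,1)$, and set $\|u\|_{1,a}^2=\|u\|^2+\|\sqrt a\,u_x\|^2$. We use the following facts from [2, 3].

- The operator $A_0u=(au_x)_x$, with domain $\{u\in H_a^1:au_x\in H^1(-1,1)\}$, is self-adjoint.
- The embedding $H^1_a\subset L^2(-1,1)$ is compact.
- The solution of (1.1) is $e^{tA}v_0$, where $A=A_0+\alpha$.

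The operator $-A$ is associated with the form
$$Q(u,w)=\int_{-1}^1(au_xw_x-\alpha uw)\,dx,\qquad u,w\in H^1_a,$$
because the operator of this form is a self-adjoint restriction of $-A$. For $u,w\in H^1_a$ we have $auw\in W^{1,1}(-1,1)$. This function vanishes at $\pm1$, since $uw$ is integrable and $1/a$ is not integrable near either endpoint.

Let $-\lambda_k$, with $\lambda_1\le\lambda_2\le\cdots$, be the eigenvalues of $A$, and let $\omega_k$ be real orthonormal eigenfunctions. For $\gamma>\|\alpha\|_\infty$, the form $Q_\gamma=Q+\gamma\langle\cdot,\cdot\rangle$ is an equivalent scalar product on $H^1_a$. The Cauchy–Schwarz inequality gives
$$|u(y)|^2\le C(1+|\xi(y)|)\|u\|_{1,a}^2.$$
So evaluation at $y$ is represented, with respect to $Q_\gamma$, by some $G_y\in H^1_a$. The function $G(x,y)=G_y(x)$ is the kernel of $(\gamma-A)^{-1}$, and
$$G(y,y)=\sum_k\frac{\omega_k(y)^2}{\lambda_k+\gamma}\le C_{\alpha,\gamma}(1+|\xi(y)|).$$
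Assumption 3 now yields $\sum_k(\lambda_k+\gamma)^{-1}<\infty$. Also, $K=e^{TA}$ has the continuous kernel
$$K(x,y)=\sum_ke^{-\lambda_kT}\omega_k(x)\omega_k(y),$$
where the series converges locally uniformly.

We write $[\varphi,\psi]_t=\langle e^{tA}\varphi,\psi\rangle$. Hölder's inequality for the eigenfunction expansion gives, for $0\le t\le T$,
$$[\varphi,\varphi]_t\le\|\varphi\|^{2(1-t/T)}[\varphi,\varphi]_T^{\,t/T},\qquad \|e^{tA}\varphi\|\le\|\varphi\|^{1-t/T}\|K\varphi\|^{t/T}.\tag{2.1}$$

### Total positivity

The next lemma is classical for diffusions [10]. We include a proof that covers the degenerate endpoints.

**Lemma 2.1.** *We have $K(x,y)\ge0$. Moreover, $K(x,y)K(x',y')\ge K(x,y')K(x',y)$ whenever $x\le x'$ and $y\le y'$.*

*Proof.* Testing $G_y$ against its negative part shows that $G_y\ge0$. On each side of $y$ it solves a linear second order equation, and $G_y(y)>0$. Hence $G>0$.

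For $z<y$, the function
$$w=\Big(G_y-\frac{G(z,y)}{G(z,z)}G_z\Big)\mathbf 1_{(-1,z)}$$
belongs to $H^1_a$ and vanishes at $z$ and $y$. Therefore $Q_\gamma(w,w)=0$. This means that
$$G(x,y)G(z,z)=G(x,z)G(z,y)\qquad\text{for }x<z<y.$$
Since also $G(x,y)^2\le G(x,x)G(y,y)$, there is a nondecreasing function $s$ with
$$G(x,y)=\sqrt{G(x,x)G(y,y)}\;e^{-|s(x)-s(y)|}.$$
By convexity of the absolute value, $G$ satisfies both inequalities of the lemma. The Cauchy–Binet formula shows that its iterates do too.

Finally, $K$ is the strong limit of $\big(\frac nT(\frac nT-A)^{-1}\big)^n$. We pass to the limit after averaging over small intervals, and then use the continuity of $K(x,y)$. ∎

Let $\varphi,\psi\ge0$ belong to $L^2(-1,1)$, with $\varphi=0$ on $(z,1)$ and $\psi=0$ on $(-1,z)$. Integrating the inequality of Lemma 2.1, we obtain
$$K\varphi(x)\,K\psi(x')\ge K\psi(x)\,K\varphi(x')\qquad(x\le x'),\tag{2.2}$$
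$$K(z,z)\,\langle K\varphi,\psi\rangle\le K\varphi(z)\,K\psi(z).\tag{2.3}$$

### Weighted Neumann problems

Let $E\subset(-1,1)$ be a compact interval. A *weight* on $E$ is a positive measurable function $\phi$ such that $\phi$ and $1/\phi$ are bounded. Let $L_\phi$ be the nonnegative self-adjoint operator in $L^2(E,\phi^2dx)$ associated with the form
$$\mathcal E_\phi(w)=\int_Ea\phi^2w_x^2\,dx,\qquad w\in H^1(E).$$
We set $S^\phi_Tv=\phi\,e^{-TL_\phi}(v/\phi)$. This is a contraction of $L^2(E)$.

## 3. Auxiliary lemmas and proofs of the main results

We begin with the version of Bogoliubov's inequality that we need. A *cutoff* for $I=[z_1,z_2]\subset(-1,1)$ is a Lipschitz function $q$ with $0\le q\le1$, equal to $1$ on $(-1,z_1]$ and to $0$ on $[z_2,1)$.

**Lemma 3.1.** *For every cutoff $q$ and all $\varphi,\psi\in L^2(-1,1)$,*
$$\big(\langle K\varphi,q\psi\rangle-\langle K\psi,q\varphi\rangle\big)^2\le\int_Iaq_x^2K(x,x)\,dx\ \int_0^T\Big([\varphi,\varphi]_t[\psi,\psi]_{T-t}-[\varphi,\psi]_t[\varphi,\psi]_{T-t}\Big)dt.$$

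*Proof.* Let $\varphi_j,\psi_j$ be the Fourier coefficients of $\varphi,\psi$. Set
$$q_{jk}=\langle q\omega_j,\omega_k\rangle,\qquad e_j=e^{-\lambda_jT},\qquad \tau_{jk}=\int_0^Te^{-\lambda_jt-\lambda_k(T-t)}dt.$$
Then $e_j-e_k=(\lambda_k-\lambda_j)\tau_{jk}$, and
$$\langle K\varphi,q\psi\rangle-\langle K\psi,q\varphi\rangle=\frac12\sum_{j,k}q_{jk}(e_j-e_k)(\varphi_j\psi_k-\varphi_k\psi_j).$$
By the Cauchy–Schwarz inequality, the square of this number is at most
$$\Big(\frac12\sum_{j,k}q_{jk}^2(\lambda_k-\lambda_j)(e_j-e_k)\Big)\Big(\frac12\sum_{j,k}\tau_{jk}(\varphi_j\psi_k-\varphi_k\psi_j)^2\Big).$$
Expanding the square shows that the second factor is the time integral in the statement.

For the first factor, the identity $Q(q\omega_j,q\omega_j)=Q(\omega_j,q^2\omega_j)+\int_I aq_x^2\omega_j^2\,dx$ gives the sum rule
$$\sum_k(\lambda_k-\lambda_j)q_{jk}^2=\int_Iaq_x^2\omega_j^2\,dx.$$
By symmetry, the first factor therefore equals
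$$\sum_je_j\sum_k(\lambda_k-\lambda_j)q_{jk}^2=\int_Iaq_x^2K(x,x)\,dx.$$
The rearrangement is allowed because $|\lambda_k-\lambda_j|\le(\lambda_k-\lambda_j)+2(\lambda_j-\lambda_1)$ and $\sum_je_j(\lambda_j-\lambda_1)<\infty$. ∎

The following estimate involves only the initial state, the final state and the time.

**Lemma 3.2.** *Let $v_0$ satisfy (1.2), let $\alpha\in L^\infty(-1,1)$ and $T>0$, and set $u=Kv_0$. Let $I=[z_1,z_2]\subset(-1,1)$ contain $x_0$. Suppose that*
$$\int_z^1v_0u\,dx\le-m<0\qquad\text{for }z\in\{z_1,x_0,z_2\}.$$
*Then*
$$T\ge\frac{m^3}{2\|v_0\|^3\|u\|}\int_I\frac{dx}{a\,u^2}.$$

*Proof.* We split $I$ at $x_0$. It is then enough to prove the estimate without the factor $2$ when $x_0=z_1$ or $x_0=z_2$.

STEP 1. Set
$$U=Kv_0^+,\qquad V=Kv_0^-,\qquad f=v_0^+\mathbf 1_{(-1,z_1)},\qquad g=v_0^-\mathbf 1_{(z_2,1)},$$
and
$$N=\langle Kf,g\rangle,\qquad N'=\langle U,g\rangle,\qquad M=\langle u,g\rangle.$$
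Then $u=U-V$ and $N'\ge M\ge m$. By (2.2), we have $U(x)u(x')\le u(x)U(x')$ for $x\le x'$. Multiplying by $g(x')$ and integrating gives $MU\le N'u$ on $(-1,z_2]$. In particular $u\geq0$ there, so
$$0\le V\le U\le\frac{N'}Mu\qquad\text{on }(-1,z_2].\tag{3.1}$$
We claim that
$$N'/M\le N/m.\tag{3.2}$$
If $x_0=z_1$, then $N=N'$ and (3.2) is clear. If $x_0=z_2$, then $g=v_0^-$, and the hypothesis at $z_1$ reads $\langle u,v_0^+-f\rangle\le M-m$. The symmetry of $K$ and (3.1) give
$$N=N'-\langle V,v_0^+-f\rangle\ge N'-\frac{N'}M(M-m)=\frac{mN'}M.$$
This proves (3.2), and in particular $N>0$.

STEP 2. For $z\in I$, it follows from (2.3), (3.1) and (3.2) that
$$K(z,z)\,N\le U(z)V(z)\le (N/m)^2u(z)^2.$$
Choose the cutoff whose derivative on $I$ is proportional to $1/\big(a(u^2+\eta)\big)$, and let $\eta\to0^+$. We obtain
$$\inf_q\int_Iaq_x^2K(x,x)\,dx\le\frac N{m^2}\Big(\int_I\frac{dx}{a\,u^2}\Big)^{-1}.\tag{3.3}$$

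STEP 3. By (3.1) and (3.2),
$$[f,f]_T\le\langle U,f\rangle\le\frac Nm\langle u,f\rangle,\qquad [g,g]_T\le\langle V,g\rangle\le N'\le\frac Nm\langle u,g\rangle.$$
Both quantities are at most $(N/m)\|u\|\|v_0\|$. So (2.1) gives
$$[f,f]_t[g,g]_{T-t}\le(N/m)\|u\|\|v_0\|^3.$$
Apply Lemma 3.1 to $(f,g)$. The left side is $N^2$, and $[f,g]_t\ge0$ for all $t$. Hence, by (3.3),
$$N^2\le\frac N{m^2}\Big(\int_I\frac{dx}{a\,u^2}\Big)^{-1}\,T\,\frac Nm\|u\|\|v_0\|^3.$$
Dividing by $N^2$ completes the proof. ∎

For the upper bounds, we first show that static controls can imitate independent weighted Neumann problems.

**Lemma 3.3.** *Let $E_1,\dots,E_h\subset(-1,1)$ be disjoint compact intervals with weights $\phi_j$. Let $b_j>0$ and $T>0$. The function equal to $b_jS_T^{\phi_j}v_0$ on each $E_j$, and to $0$ elsewhere, lies in the $L^2$-closure of*
$$\{e^{T(A_0+\alpha)}v_0:\ \alpha\in L^\infty(-1,1)\}.$$
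*Moreover, on a fixed interval $E$, the map $\phi\mapsto S^\phi_Tv_0\in L^2(E)$ is continuous with respect to uniform convergence of weights.*

*Proof.* Let $F=\bigcup E_j$. On $E_j$ put $\phi=\phi_j$ and $\beta=T^{-1}\ln b_j$, and put $\beta=0$ off $F$. Choose positive functions $\theta_n\in C^\infty([-1,1])$ such that:

- on $F$, they are uniformly bounded above and away from zero, and converge a.e. to $\phi$;
- $n\int_{F^c}\theta_n^2\,dx\to0$.

Define
$$\alpha_n=-\frac{(a\theta_n')'}{\theta_n}+\beta-n\mathbf 1_{F^c}\in L^\infty(-1,1).$$
After an integration by parts, whose boundary terms vanish by Section 2, the corresponding form is
$$Q_n(v,z)=\int_{-1}^1a\theta_n^2\Big(\frac v{\theta_n}\Big)_x\Big(\frac z{\theta_n}\Big)_xdx+\int_{-1}^1(n\mathbf 1_{F^c}-\beta)vz\,dx.$$

Fix $\gamma>\|\beta\|_\infty$ and $p\in L^2(-1,1)$. Set $v_n=(\gamma-A_0-\alpha_n)^{-1}p$ and $w_n=v_n/\theta_n$. Testing the equation with $v_n$ gives
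$$\int_{-1}^1a\theta_n^2(w_n')^2dx+n\|v_n\|_{F^c}^2+\|v_n\|^2\le C\|p\|^2.$$
Thus $v_n\to0$ in $L^2(F^c)$. Along a subsequence, $w_n\to w$ weakly in each $H^1(E_j)$ and uniformly on $F$.

Now test with $\theta_n\zeta$, where $\zeta\in C^1([-1,1])$. The integrals over $F^c$ are $O\big(\sqrt n\,\|\theta_n\|_{F^c}\big)$, so in the limit
$$\int_F\big(a\phi^2w_x\zeta_x+(\gamma-\beta)\phi^2w\zeta\big)dx=\int_Fp\,\phi\,\zeta\,dx.$$
This identity determines $w$. Hence the resolvents converge strongly to the direct sum of the operators $\phi_j(\gamma-\beta+L_{\phi_j})^{-1}\phi_j^{-1}$ and the zero operator on $L^2(F^c)$.

These resolvents are self-adjoint, nonnegative and uniformly bounded. Strong convergence is therefore preserved by the continuous function $s\mapsto e^{T(\gamma-1/s)}$, extended by $0$ at $s=0$. This proves the first assertion. The same argument on $E$ alone proves the second. ∎

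**Lemma 3.4.** *Let $u$ be a weight on a compact interval $E\subset(-1,1)$, with $\int_Ev_0u\,dx>0$. Set*
$$\sigma=\frac{\int_Ev_0u\,dx}{\|v_0\|_E\|u\|_E},\qquad R=\|u\|_E^2\int_E\frac{dx}{au^2},\qquad R'=\|u\|_E\int_E\frac{\|u\|_{E\cap(x,1)}}{au^2}\,dx.$$
*Suppose that*
$$T\ge\frac R2\Big(\ln\frac1\sigma+5\Big)\qquad\text{or}\qquad T\ge\frac{11R'}{\sigma^2}.$$
*Then $bS_T^\phi v_0=u$ on $E$ for some weight $\phi$ and some $b>0$.*

*Proof.* STEP 1. We may assume $\|v_0\|_E=\|u\|_E=1$. Let $\eta=\sigma/4$ and
$$\mathcal C=\{h\in C(E):\ \|h-1\|_\infty\le\eta\}.$$
For $h\in\mathcal C$, put $\phi=u/h$ and $w=e^{-TL_\phi}(v_0/\phi)$. Then $|\phi-u|\le\sigma u/3$. So the mean of $w$ with respect to $\phi^2dx$ satisfies
$$\bar w=\|\phi\|_E^{-2}\int_Ev_0\phi\,dx\ge\frac9{16}\cdot\frac{2\sigma}3=\frac{3\sigma}8.$$
Define $\Gamma(h)=w/\bar w$. We have $\Gamma(h)\in\mathcal C$ as soon as
$$\operatorname{osc}_Ew\le3\sigma^2/32.\tag{3.4}$$
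Note that $v_0/\phi$ has norm $1$ in $L^2(E,\phi^2dx)$.

STEP 2. Assume the first condition on $T$, and let $R_\phi=\int_E dx/(a\phi^2)$. Every $z\in H^1(E)$ satisfies
$$(\operatorname{osc}z)^2\le R_\phi\,\mathcal E_\phi(z),\qquad\int_E\phi^2(z-\bar z)^2dx\le\frac14\|\phi\|_E^2(\operatorname{osc}z)^2.$$
Both $R_\phi$ and $\|\phi\|_E^2R_\phi$ are at most
$$\Big(\frac{1+\eta}{1-\eta}\Big)^2R\le(1+2\sigma)R.$$
So the nonzero eigenvalues of $L_\phi$ are at least $\lambda_*=4/\big((1+2\sigma)R\big)$, and $R_\phi\lambda_*\le4$.

Since $(1+2\sigma)\ln(5/\sigma)\le\ln(1/\sigma)+5$ for $0<\sigma\le1$, we have $\lambda_*T\ge2\ln(5/\sigma)$. In particular $\lambda e^{-2\lambda T}$ decreases for $\lambda\ge\lambda_*$, and so $\mathcal E_\phi(w)\le\lambda_*e^{-2\lambda_*T}$. Therefore
$$\operatorname{osc}w\le2e^{-\lambda_*T}\le2\sigma^2/25,$$
which implies (3.4).

Assume instead the second condition. The Neumann condition gives
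$$a\phi^2w_x(x)=\int_{E\cap(x,1)}\phi^2L_\phi w\,dy.$$
The norm of $L_\phi w$ in $L^2(E,\phi^2dx)$ is at most $1/(eT)$. Consequently
$$\operatorname{osc}w\le\frac{(1+\eta)^2}{1-\eta}\,\frac{R'}{eT}\le\frac{R'}T\le\frac{\sigma^2}{11},$$
and (3.4) holds again.

STEP 3. Since $\mathcal E_\phi(w)\le1/(2eT)$, the set $\Gamma(\mathcal C)$ is bounded in $H^1(E)$, hence relatively compact in $C(E)$. Together with Lemma 3.3, this shows that $\Gamma$ is continuous. Schauder's theorem gives a fixed point $h=w/\bar w$. For this $h$ we have $S^\phi_Tv_0=\phi w=\bar w\,u$. ∎

We can now prove the main results.

**Proof of Theorem 1.2.**

STEP 1 (upper bound). We may assume $\mathcal D<\infty$. Let $0<\varepsilon'<\varepsilon$. Choose a compact interval $E\subset(-1,1)$ and a bounded function $\tilde v_d\ge0$, vanishing off $E$, with $\|\tilde v_d-v_d\|<\varepsilon-\varepsilon'$. Set
$$u=\tilde v_d+\varepsilon'\mathcal D^{-1/2}a^{-1/4}\mathbf 1_E.$$
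Then $\|u-v_d\|<\varepsilon$. In the notation of Lemma 3.4,
$$\sigma\ge\frac{\rho-\varepsilon}{1+\varepsilon}\ge\frac\rho3,\qquad R\le(1+\varepsilon)^2\frac{\mathcal D^2}{\varepsilon'^2}.$$
Apply Lemmas 3.4 and 3.3, and let $\varepsilon'\to\varepsilon$. We get
$$T_\varepsilon\le\frac{\mathcal D^2}{2\varepsilon^2}(1+2\rho)\Big(\ln\frac3\rho+5\Big).$$
This is the upper bound, because $\rho\ln(1/\rho)$ is bounded.

STEP 2 (the pair). Let $\chi_1,\chi_2\ge0$ be smooth functions of norm one, compactly supported in $(-1,-r)$ and $(r,1)$ respectively. With $\vartheta=\sqrt{1-\rho^2}$, set
$$v_d=\frac{\chi_1+\chi_2}{\sqrt2},\qquad v_0=\frac{(\vartheta+\rho)\chi_1-(\vartheta-\rho)\chi_2}{\sqrt2}.$$
These are unit vectors, and $\langle v_0,v_d\rangle=\rho$.

Suppose that $u=e^{TA}v_0$ satisfies $\|u-v_d\|\le\varepsilon$. Then $\|u\|\le2$, and $g=v_0^-$ satisfies
$$\langle u,g\rangle\ge m:=\tfrac12(\vartheta-\rho)(1-\rho)\ge\tfrac1{12}.$$
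On $I=[-r,r]$ we have $\|u\|_I\le\varepsilon$. By the Cauchy–Schwarz inequality,
$$\int_I\frac{dx}{au^2}\ge\frac{\mathcal D_r^2}{\varepsilon^2}.\tag{3.5}$$
Lemma 3.2, with $x_0=-r$, gives $T\ge c\,\mathcal D_r^2\varepsilon^{-2}$ for an absolute constant $c>0$.

STEP 3 (the leading constant). It remains to treat $\rho\le1/10$, since larger values are covered by enlarging $C$. In this range $m>2\rho$.

Let $N=\langle Kv_0^+,g\rangle$, as in the proof of Lemma 3.2. We have $[g,g]_T\le N$ and $[v_0,v_0]_T=\langle u,v_0\rangle\le2\rho$. Since $K$ is a positive definite operator,
$$m^2\le[v_0,g]_T^2\le2\rho N.$$
Put $L=2\ln\big(m/(2\rho)\big)$, so that $0<L\le\ln\big(N/(2\rho)\big)$. By (2.1) and $\|g\|\le1$,
$$\int_0^T[v_0,v_0]_t[g,g]_{T-t}\,dt\le N\int_0^T\Big(\frac{2\rho}N\Big)^{t/T}dt\le\frac{NT}L,$$
$$\big|[v_0,g]_t[v_0,g]_{T-t}\big|\le\|u\|\le2\le\frac{4\rho N}{m^2}.$$

Now apply Lemma 3.1 to $(v_0,g)$. Its left side is again $N^2$. Using (3.3) and (3.5), we find
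$$N^2\le\frac N{m^2}\,\frac{\varepsilon^2}{\mathcal D_r^2}\,NT\Big(\frac1L+\frac{4\rho}{m^2}\Big),
\qquad\text{that is,}\qquad
T\ge\frac{\mathcal D_r^2}{\varepsilon^2}\,\frac{m^2L}{1+4\rho L/m^2}.$$
Here $m^2=\frac14+O(\rho)$ and $L=2\ln(1/\rho)+O(1)$, and $\rho L^2$ is bounded. So the last fraction equals $\frac12\ln(1/\rho)+O(1)$, with absolute constants. Letting $r\to1$ gives the lower bound for $\mathcal T$. ∎

**Proof of Theorem 1.3.**

STEP 1 (lower bound). Enlarging $I$ can only increase $R_I$, so we may assume $x_0\in I$. Let $2m=-\max_I\Phi>0$ and $\varepsilon\le m/\|v_0\|$. Any final state $u$ with $\|u-v_d\|\le\varepsilon$ satisfies the hypothesis of Lemma 3.2. It is also a competitor in the definition of $R_I(\varepsilon)$. This proves (i).

STEP 2 (upper bound near $J$). Under the assumptions of (ii), $\Phi<0$ on $[x_0,1)$ and $\Phi(-1)>0$. Hence $J=(\ell,1)$, with $-1<\ell<x_0$ and $\Phi(\ell)=0$. Fix $\ell'\in(-1,\ell)$ such that $v_d>0$ on $[\ell',\ell]$. Then $\Phi(\ell')>0$, and $v_d$ is bounded away from zero on $[\ell',1]\setminus I$.

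Choose $u_1$ with $\|u_1-v_d\|_I\le\varepsilon$ and $\int_Idx/(au_1^2)\le2R_I(\varepsilon)$. Choose $E=[\ell',1-\delta]\supset I$ with $\|v_d\|_{(1-\delta,1)}\le\varepsilon/8$. With $M=\max v_d$, define
$$u=\tfrac12\big(v_d+\min\{|u_1|,M\}\big)+\tfrac\varepsilon8\ \text{ on }I,\qquad u=v_d\ \text{ on }E\setminus I,\qquad u=0\ \text{ off }E.$$
Then $u$ is a weight on $E$, and $\|u-v_d\|_{(\ell',1)}\le7\varepsilon/8$. For small $\varepsilon$ we have $u\le M+1$, and the number $\sigma$ of Lemma 3.4 is bounded away from zero because $\Phi(\ell')>0$. Furthermore,
$$R'\le C\int_I\frac{dx}{au^2}+C\int_{\ell'}^1\frac{\sqrt{1-x}}{a}\,dx\le C\big(R_I(\varepsilon)+1\big)\le C'R_I(\varepsilon).$$
Here we used $a'(1)\ne0$ and $R_I(\varepsilon)\ge R_I(1)>0$. By Lemma 3.4, $u$ has the form $bS^\phi_Tv_0$ on $E$ for some $T\le C''R_I(\varepsilon)$.

STEP 3 (the rest of the interval). We have $v_0>0$ a.e. on $(-1,\ell')$. Positive step functions are dense in the nonnegative cone of $L^2(v_0^2dx)$. So there is a positive step function $\tilde b$ with
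$$\|\tilde bv_0-v_d\|_{(-1,\ell')}<\varepsilon/8.$$
Take finitely many disjoint compact intervals $E_j\subset(-1,\ell')$ on which $\tilde b$ is constant, and give each the weight $1$. The contraction $S^1_T$ fixes constants. If $c_j$ is the mean of $v_0$ on $E_j$, it follows that
$$\|S_T^1v_0-v_0\|_{E_j}\le2\|v_0-c_j\|_{E_j}.$$
The sum of the squares of these norms tends to zero with the largest length of the $E_j$.

We can therefore choose the $E_j$ so short, and their complement in $(-1,\ell')$ so small, that $\sum_j\tilde b\,\mathbf 1_{E_j}S^1_Tv_0$ is at distance less than $\varepsilon/8$ from $v_d$ on $(-1,\ell')$. Lemma 3.3, applied to $E$ and the $E_j$ together, gives $T_\varepsilon\le T$. ∎

**Proof of Corollary 1.4.** It suffices to estimate $R_I(\varepsilon)$. We have $R_I(\varepsilon)\le\int_Idx/(av_d^2)$, and Fatou's lemma shows that $R_I(\varepsilon)$ converges to this integral as $\varepsilon\to0$. This proves (a), and also (c) for $p<1/2$.

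For every interval $I'\subset I$ and every competitor $u$, the Cauchy–Schwarz inequality gives
$$\int_{I'}\frac{dx}{au^2}\ge\frac{c|I'|^2}{(\varepsilon+\|v_d\|_{I'})^2}.\tag{3.6}$$
Together with the competitor $u=v_d+\varepsilon/2$, this proves (b).

Now let $p\ge1/2$ and $r=\varepsilon^{2/(2p+1)}$, and let $z$ be a zero of order $p$. Sum (3.6) over those intervals $(z+2^jr,z+2^{j+1}r)$, $j\ge0$, that lie in a fixed neighborhood of $z$. For small $\varepsilon$ this yields
$$R_I(\varepsilon)\ge c\int_r^1s^{-2p}ds.$$
For the reverse inequality, add a small fixed multiple of $r^p$ to $v_d$ on the $r$-neighborhoods of the zeros. This competitor gives
$$R_I(\varepsilon)\le C\Big(1+r^{1-2p}+\int_r^1s^{-2p}ds\Big).$$
Evaluating the integral proves (c). ∎

**Proof of Proposition 1.5.**

STEP 1 (the pair). Let $B$ be the Laplacian of the path with four vertices, that is, $(B\zeta)_i=\sum_{|j-i|=1}(\zeta_i-\zeta_j)$. Its largest eigenvalue is simple, with eigenvector
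$$\big(\sin\tfrac\pi8,\,-\cos\tfrac\pi8,\,\cos\tfrac\pi8,\,-\sin\tfrac\pi8\big).$$
The vector $Y=(2,0,0,1)$ has positive scalar product with this eigenvector. So we can fix $\tau>0$ such that $X=e^{\tau B}Y$ has signs $(+,-,+,-)$.

Let $v_0$ and $v_d$ take the values $X_i$ and $Y_i$ on the four quarters of $E=[-1/2,1/2]$, and let them vanish elsewhere. The pair is admissible because $e^{\tau B}$ is positive definite. On $I$ we have $\Phi=X_4/4<0$ and $v_d=0$. Hence $R_I(\varepsilon)\ge c\varepsilon^{-2}$ by (3.6).

STEP 2 (the weight). For large $\Lambda$, divide $E$ into four cells of equal length $d$, separated by three intervals of length $\Lambda^{-2}$. Let $\phi=1$ on the cells. On each separating interval, let $\phi$ be the constant for which the integral of $1/(a\phi^2)$ over that interval equals $\Lambda$. Then $\phi\le1$.

For $\zeta\in\mathbb R^4$, let $\hat\zeta$ equal $\zeta_i$ on the $i$-th cell and $0$ on the separating intervals. Suppose that $B\zeta=\mu\zeta$ with $\mu>0$. Then $\hat\zeta$ has mean zero. Let $W$ be the mean-zero solution of $L_\phi W=\hat\zeta$, where means are taken with respect to $\phi^2dx$. Its flux is
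$$a\phi^2W_x=-\int_{-1/2}^x\hat\zeta\,dy.$$
So $W$ varies by $O(1)$ on each cell. Across the $i$-th separating interval it is monotone and changes by
$$-\Lambda d(\zeta_1+\dots+\zeta_i)=\Lambda d(\zeta_{i+1}-\zeta_i)/\mu.$$
Thus, up to an additive constant, $W-(\Lambda d/\mu)\hat\zeta$ is $O(1)$ on the cells and $O(\Lambda)$ on the separating intervals. Since it has mean zero, its norm in $L^2(E,\phi^2dx)$ is $O(1)$.

STEP 3 (conclusion). Let $\mathcal G=(\Lambda dL_\phi)^{-1}$, acting on mean-zero functions. We have shown that $\mathcal G\hat\zeta=\hat\zeta/\mu+O(\Lambda^{-1})$ in $L^2(E,\phi^2dx)$.

Take $T=\tau\Lambda d$. The function $s\mapsto e^{-\tau/s}$ is Lipschitz on $(0,\infty)$, so the spectral theorem gives
$$e^{-TL_\phi}\hat\zeta=e^{-\tau\mu}\hat\zeta+O(\Lambda^{-1}).$$
The same holds for $\zeta=(1,1,1,1)$ and $\mu=0$, because then $\hat\zeta=1+O(\Lambda^{-1})$ in norm. By linearity,
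$$\|S^\phi_T\hat X-\hat Y\|_E=O(\Lambda^{-1}).$$
Also $\|v_0-\hat X\|_E+\|v_d-\hat Y\|_E=O(\Lambda^{-1})$. Taking $\Lambda$ to be a large multiple of $1/\varepsilon$ and applying Lemma 3.3, we conclude that $T_\varepsilon\le C/\varepsilon$. ∎
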